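# Adaptive Caching Simulates Every Monotone Time-Space Scheme with Polynomial Overhead on Models without Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

Mateescu and Dechter proved that, on graphical models without determinism, AND/OR search with adaptive caching (**AOC(i)**) simulates two other time-space schemes. We extend the comparison to all monotone algorithms, which build their answer from the table entries by additions and multiplications. Consider any model with $n$ variables of domain size $k\ge2$. Suppose that a monotone algorithm computes its partition function, for all positive tables, in time $T$ and space $S$. We prove that for all $\varepsilon,\delta>0$ with $\varepsilon\delta>2$, the unmodified **AOC(i)**, on a suitable pseudo tree, uses cache tables of size $O((kS)^{1+\varepsilon})$ and generates $O(nkT^{1+\delta})$ AND nodes. The constants depend only on $\varepsilon$ and $\delta$, so the result covers Boolean variables and graphs of any size. For every $k$, the statement fails when $\varepsilon\delta<1$. With larger exponents, the simulation extends to models with determinism whose solutions are sufficiently spread out.

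## 1 Introduction

This paper asks how far a memory-bounded inference algorithm can improve on AND/OR search with adaptive caching. When the tables of variable elimination do not fit in memory, some values must be recomputed, and there are many ways to choose them. [Mateescu and Dechter, 2007] introduced **AOC(i)** and proved that, without determinism, it simulates both variable elimination with conditioning (**VEC(i)**) and tree decomposition with conditioning (**TDC(i)**). Their theorems leave open whether some other scheme is far better than all three.

Three lines of later work bear on this question. (1) [Deeds *et al.*, 2025] compare a hierarchy of plans for sum-product queries. Their recursive pseudo trees strictly dominate a variant of adaptive caching, and they leave lower bounds open. (2) For a fixed graph and a growing domain, treewidth and treedepth determine the size of monotone circuits and formulas, respectively [Komarath *et al.*, 2023]. In the same setting, [Komarath and Narayanan, 2026] characterize monotone branching programs of constant width. (3) For weighted independent set on any graph of bounded degree, [Korhonen, 2021] shows that treewidth and treedepth determine the size of tropical circuits and formulas up to a polynomial. The lower bounds in (2) and (3) concern unlimited memory, formulas, or constant width. They do not identify a good scheme for a general memory bound.

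We show that **AOC(i)** is such a scheme, for all graphs and all memory bounds at once. A monotone algorithm with space $S$ and time $T$ is simulated with space about $S^{1+\varepsilon}$ and time about $T^{1+\delta}$ whenever $\varepsilon\delta>2$. The competitor may order variables dynamically, split domains, and follow any cache replacement policy, while **AOC(i)** uses one static pseudo tree. We also show that $\varepsilon\delta\ge1$ is necessary. Thus the exact simulation of Mateescu and Dechter cannot hold for the whole class, and our excess exponent $\delta$ is optimal up to a factor arbitrarily close to two.

These results assume equal domain sizes and no determinism. Section 6 weakens both assumptions. Throughout, we prove that a good pseudo tree exists and do not bound the time needed to find it. Algorithms that subtract or divide are not covered.

## 2 Preliminaries

DEFINITION **1 (graphical model)** *A* graphical model *has a set $\mathbf X$ of $n$ variables, with domains of size at most $k$, and functions $f_1,\dots,f_r$ given by tables, whose nonempty scopes cover $\mathbf X$. Its* primal graph *$G$ joins two variables when they share a scope. A prescribed set of table entries is zero, and the others are independent positive inputs. A* solution *is a full assignment $x$ that selects no zero entry. The model has* no determinism *if the prescribed set is empty.*

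We treat the inputs as indeterminates. A solution $x$ has the monomial $M_x=\prod_j f_j(x)$, and the task is to compute the *partition function* $Z=\sum_x M_x$. Belief updating includes this task, since the unnormalized beliefs of a variable sum to $Z$.

DEFINITION **2 (pseudo tree, context)** *A* pseudo tree *of a graph is a tree on its vertices and a dummy root $\bot$, in which every edge of the graph joins an ancestor and a descendant. The set $context(Y)$ consists of the proper ancestors of $Y$ that have a neighbor in the subtree rooted at $Y$.*

The dummy root accommodates disconnected graphs. Every clique lies on a path from the root. Also, $context(Y)$ is exactly the set of outside neighbors of the subtree of $Y$.

DEFINITION **3 (tree decomposition)** *A* tree decomposition *of a graph is a tree whose nodes carry vertex sets, called* bags*. Every vertex and every edge lies in a bag, and the bags containing any one vertex form a subtree. The* separator *of a tree edge is the intersection of its two bags.*

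DEFINITION **4 (spread)** *Let $b>1$. A distribution on solutions is* $b$-spread *if, for every $\Phi\subseteq\mathbf X$ and every assignment $\varphi$ to $\Phi$, a random solution extends $\varphi$ with probability at most $b^{-|\Phi|}$.*

The notion follows [Talagrand, 2010]. If all domains have size $k$ and there is no determinism, the uniform distribution is $k$-spread.

## 3 Description of Algorithms

### 3.1 Adaptive Caching - AOC(i)

We use the algorithm of [Mateescu and Dechter, 2007] without change. The *$i$-context* of $Y$ consists of the $i$ lowest variables of $context(Y)$, or all of them if there are fewer. The lowest remaining variable of the context, if there is one, is the *flag* of $Y$.

**AOC(i)** searches depth first along a pseudo tree and tries values in a fixed order. Each variable $Y$ has a cache table of at most $k^i$ entries, indexed by its $i$-context. On reaching $Y$, the search consults this table. On a miss it *expands* $Y$: it generates an AND node for each value of $Y$, solves the children of $Y$ under each value, and stores the result. The table of $Y$ is purged whenever its flag is instantiated.

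We measure time by the number of AND nodes generated. Each accounts for a number of operations polynomial in $n$ and $r$.

DEFINITION **5 (jump, cost)** *Let $P$ be a proper ancestor of $Y$, possibly $\bot$, and suppose that $j$ variables of $context(Y)$ lie strictly below $P$. If $j\le i$, there is a* jump *from $P$ to $Y$ of price $j+1$. The* cost *of $Y$ is the least total price of a sequence of jumps from $\bot$ to $Y$. We write $a_i(G)$ for the minimum, over pseudo trees of $G$, of the largest cost of a variable. The empty graph has $a_i=0$.*

There is always a jump of price 1 from a parent to its child, so costs are finite.

LEMMA **1** *On a pseudo tree attaining $a_i(G)$, **AOC(i)** generates at most $n\,k^{a_i(G)}$ AND nodes.*

**Proof:** Consider a jump from $P$ to $Y$ of price $j+1$. The flag of $Y$, if it exists, is $P$ or lies above $P$. So the table of $Y$ is not purged during the search below one AND node of $P$, or during the whole search if $P=\bot$. Only $j$ variables of the index can change in that period. Hence $Y$ is expanded at most $k^j$ times in it, which gives at most $k^{j+1}$ AND nodes. Multiply along a cheapest sequence of jumps, and sum over $Y$. □

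The next lemma bounds the cost under vertex deletion and under gluing along small separators. The same two operations define the $k$-treedepth of [Rambaud, 2025].

LEMMA **2** *Let $H$ be a graph.*

*a) For every vertex set $C$, we have $a_i(H)\le |C|+a_i(H-C)$.*

*b) Take a rooted tree decomposition of $H$ with separators of size at most $i$. Let $H^+$ be $H$ with every separator made a clique. For a node $\tau$, let $\sigma_\tau$ be the separator to its parent (empty at the root), and let $U_\tau$ be the rest of its bag. Then*
$$a_i(H)\le\max_\tau\big(|\sigma_\tau|+1+a_i(H^+[U_\tau])\big).$$

**Proof:** a) Put $C$ on a chain above an optimal pseudo tree of $H-C$. The bottom of the chain has cost at most $|C|$. It replaces $\bot$ in all jumps of the old tree, at the same prices.

b) Removing edges can only shrink contexts, so it suffices to build a pseudo tree of $H^+$. The sets $U_\tau$ partition the vertices, and we insert them with parents before children.

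When $U_\tau$ is inserted, its neighbors among the earlier vertices all lie in $\sigma_\tau$. This set is a clique that is already present, so it lies on one path. Take an optimal pseudo tree of $H^+[U_\tau]$ and identify its dummy root with the lowest vertex $Q$ of $\sigma_\tau$, or with $\bot$ if $\sigma_\tau$ is empty. The result is a pseudo tree of the graph inserted so far. No earlier context changes, because the other vertices of $\sigma_\tau$ were already adjacent to $Q$.

Let $Y\in U_\tau$, and let $Y_0$ be its highest ancestor in $U_\tau$, possibly $Y$ itself. Since $context(Y_0)\subseteq\sigma_\tau$, the cost of $Y_0$ is at most $|\sigma_\tau|+1$. Now take a cheapest sequence of jumps to $Y$ in the small tree. If its first jump ends at $Y_0$, omit that jump. Otherwise start that jump from $Y_0$. Contexts have gained only vertices above $Y_0$, so no price increases. □

### 3.2 Monotone Programs

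DEFINITION **6 (monotone program)** *A* monotone program *with space $S\ge1$ and time $T$ is a sequence of $T$ steps. Each step writes the sum or product of two operands into one of $S$ registers. An operand is an input, a nonnegative constant, or a previously written register. The output is the result of the last step. The program is* admissible *if its output polynomial has exactly the same monomials as $Z$.*

The program may be tailored to the scopes and the zeros of the model. It is not charged for control, for addressing, or for storing the input. A program that outputs $Z$ on all positive inputs computes $Z$ as a polynomial, so it is admissible.

Examples include **VEC(i)**, **TDC(i)**, recursive conditioning with any cache policy [Darwiche, 2001], component caching with dynamic orderings [Bacchus *et al.*, 2009], and the plans of [Deeds *et al.*, 2025]. The definition also captures three further kinds of algorithm.

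*Data-dependent control.* Suppose that an exact algorithm chooses its steps by arbitrary tests on the input, takes its constants from a countable set, and always stays within space $S$ and time $T$. It has countably many possible sequences of steps. A sequence that does not compute the polynomial $Z$ is right only on a set of measure zero. So one of the sequences is an admissible program.

*Approximation.* Suppose that the output is within some finite factor of $Z$ on all positive inputs. Substitute $\exp(tz_j)$ for the $j$-th input, where $z$ is any real vector, and let $t\to\infty$. This shows that the exponent vectors of the output and of $Z$ have the same convex hull. The exponent vectors of $Z$ are 0/1 vectors, so they are all vertices of this hull and are its only integer points. The program is therefore admissible.

*Optimization.* Suppose that a program computes $\max_xM_x$ on all positive inputs using $\max$ and $\times$. Replacing $\max$ by $+$ gives an approximation of $Z$ within a finite factor, and hence an admissible program.

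**Example 1** Take a complete $m$-ary tree with $d$ levels, where $m\ge2$. Each node $v$ has a block $K_v$ of $w$ variables of domain size $k$, and a positive function $f_v$ on $K_v$ and the block of its parent. The function of the root depends on its own block only. Call the primal graph $G(m,d,w)$. The message from $v$ to its parent is
$$\mu_v(y)=\sum_{y'}f_v(y,y')\prod_{u\text{ child of }v}\mu_u(y'),$$
where $y'$ ranges over assignments to $K_v$. The message of the root is $Z$.

Fix $p\le w$ and split the assignments of each block into $k^{w-p}$ groups of size $k^p$. The following procedure computes a message on one group $\Gamma$. At the root, $\Gamma$ contains only the empty assignment.

```
Algorithm GROUPS(v, Γ)
1  out[y] ← 0 for all y in Γ
2  for each group Γ' of assignments to K_v do
3      prod[y'] ← 1 for all y' in Γ'
4      for each child u of v do
5          multiply prod entrywise by GROUPS(u, Γ')
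6      for all y in Γ and y' in Γ' do
7          out[y] ← out[y] + f_v(y,y') · prod[y']
8  return out
```

The procedure keeps two tables per level and one scratch register. The loop of line 2 has at most $m^dk^{(w-p)d}$ iterations over all calls. Each accounts for at most $(m+4)k^{2p}$ steps outside the recursive calls. So $Z$ is computed by a monotone program within
$$S=3d\,k^p,\qquad T=(m+4)\,m^d\,k^{(w-p)d+2p}.\tag{1}$$

## 4 AOC(i) Compared to Monotone Programs

Example 1 shows one obstacle to a simulation. Its groups are arbitrary sets of assignments, so there need not be any conditioning variables to copy into a pseudo tree. A general program may, in addition, decompose the model differently for different assignments. We therefore extract a tree decomposition for each solution separately. We then show that a program with small time and space cannot serve all solutions if $a_i(G)$ is large.

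### 4.1 Derivations

Fix an admissible program, and identify each register operand with the step that last wrote it. The construction in this subsection is the parse tree method of [Jerrum and Snir, 1982], which [Komarath *et al.*, 2023] also use to obtain tree decompositions.

For each solution $x$, fix a *derivation* as follows. Its root is the last step, labeled with $M_x$. An addition labeled $M$ has one child, an operand that contains the monomial $M$, with the same label. For a multiplication labeled $M$, write $M=M'M''$, where $M'$ and $M''$ are monomials of the two operands. Each operand whose monomial is not 1 becomes a child with that label. The internal nodes of this tree are steps, and its leaves are the $r$ inputs occurring in $M_x$.

The *boundary* of a leaf is the scope of its function. The boundary of an internal node is the set of variables that occur both in a function below the node and in a function not below it. The *bag* $\chi(v)$ of an internal node $v$ is the union of the boundaries of its children.

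LEMMA **3**

*a) For each step or input $g$ that occurs in a derivation, there are a set $B_g$ and an assignment $\varphi_g$ to $B_g$ with the following property. Whenever $g$ occurs in the derivation of a solution $x$, its boundary is $B_g$ and $x$ extends $\varphi_g$.*

*b) The internal nodes of a derivation, with their bags, form a tree decomposition of $G$. The separator between a step $g$ and its parent is contained in $B_g$.*

**Proof:** a) This is immediate for inputs. Let a step $g$ have label $M$ in the derivation of $x$ and label $M'$ in that of $x'$. Nothing cancels, so $M'M_x/M$ is a monomial of the output. It therefore equals $M_z$ for some solution $z$. Hence $M$ and $M'$ involve the same functions, and the two boundaries coincide. Moreover, $z$ agrees with $x'$ on the scopes of these functions, and with $x$ on the scopes of the others. So $x$ and $x'$ agree on the boundary.

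b) Each scope lies in the bag above its leaf. For a variable $Y$, take the smallest subtree connecting the leaves that mention $Y$. If there is only one such leaf, then $Y$ lies in just one bag. Otherwise, $Y$ is in the boundary of a node exactly when the edge from that node to its parent belongs to this subtree. The bags containing $Y$ are then those of the steps in the subtree. They are connected, and if both $g$ and its parent are among them, then $Y\in B_g$. □

Call a step *stored at time $t$* if its result is in a register just after step $t$. At most $S$ steps are stored at any time. If a step $g$ has parent $v$ in some derivation and $g\le t<v$, then $g$ is stored at time $t$.

### 4.2 Counting the Expensive Derivations

We divide time recursively, as in the resolution trade-offs of [Beame *et al.*, 2012]. We pay for conditioned variables with the probability of their values, an accounting related to that of [Göös *et al.*, 2016].

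Prepend idle steps so that the length of the program is a power of two, at most $2T$. An *interval* is the whole range of steps, or a range obtained from it by repeated halving.

DEFINITION **7 (expensive solution)** *Let $I$ be an interval, $\Phi\subseteq\mathbf X$, and $h$ a real number. A solution $x$ belongs to $E(I,\Phi,h)$ if there are a nonempty connected set $P$ of internal nodes of its derivation, all with steps in $I$, and a graph $H$ on a subset of $\mathbf X\setminus\Phi$, such that:*

1. *the bags of $P$, restricted to the vertices of $H$, form a tree decomposition of $H$;*
2. *$a_i(H)\ge h$.*

LEMMA **4** *Suppose that the solutions carry a $b$-spread distribution, and that an admissible program has space $S$ and time $T$. Let $\varepsilon>0$, $0<\eta\le1$ and $b^{i+1}\ge(8bS/\eta)^{1+\varepsilon}$. Then*
$$b^{a_i(G)}\le b\,\big(24\,T^{1+\eta}\big)^{1+2/\varepsilon}.$$

**Proof:** Put
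$$s=\log_bS,\qquad \rho=\frac{\varepsilon}{2+\varepsilon},\qquad \lambda=b^\rho,\qquad \theta=S\,(\lambda/b)^{i+1}\lambda^{s+1}.$$
Then $1<\lambda<b$ and $(1-\rho)(1+\varepsilon)=1+\rho$. The assumption on $i$ gives
$$\theta=S^{1+\rho}\,b^{\rho}\,b^{-(1-\rho)(i+1)}\le\eta/8.\tag{2}$$
Let $F(I)=6\lambda|I|^{1+\eta}$. Summing over all intervals contained in $I$, including $I$ itself,
$$\sum_{I'\subseteq I}F(I')\le \frac{F(I)}{1-2^{-\eta}}\le\frac{2F(I)}{\eta}.\tag{3}$$
We claim that for all $I$, $\Phi$ and $h$, and every assignment $\varphi$ to $\Phi$,
$$\Pr\big[x\text{ extends }\varphi\text{ and }x\in E(I,\Phi,h)\big]\le F(I)\,b^{-|\Phi|}\lambda^{-h}.\tag{4}$$
The proof is by induction on $n-|\Phi|$. When $\Phi=\mathbf X$, only case a) below can occur. That case does not use the inductive hypothesis, so it also provides the basis.

*Cutting the derivation.* Let $x$ belong to the event in (4), with witnesses $P$ and $H$. Call an edge of $P$ *wide* if its separator contains more than $i$ vertices of $H$. Starting from $(P,I)$, process a pair $(P',I')$ as follows.

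- If $|I'|=1$, or if a wide edge of $P'$ joins the two halves of $I'$, declare the pair *terminal*.
- Otherwise, cut all edges of $P'$ that join the two halves. Process each resulting component together with the half that contains it.

The terminal pieces partition $P$, and no wide edge has been cut. Merging the restricted bags within each piece gives a tree decomposition of $H$ with separators of size at most $i$. Root it at the piece containing the top of $P$. By Lemma 2b, some terminal pair $(P',I')$, with parent separator $\sigma$ and remaining vertices $U$, satisfies
$$h\le|\sigma|+1+a_i(H^+[U]).\tag{5}$$

We need two facts about this pair. First, the bags of $P'$, restricted to $U$, form a tree decomposition of $H^+[U]$. Only the covering of edges needs checking. Each edge of $H^+$ lies in a bag of $P$. If both of its ends occur in $P'$, it also lies in a bag of $P'$, because three pairwise intersecting subtrees of a tree have a common node.

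Second, suppose that $P'$ is not the root piece, and let $g$ be its top step. The edge above $g$ was cut at the middle of an interval whose first half contains $I'$. So $g$ is stored at the end of $I'$. By Lemma 3b, $\sigma\subseteq B_g\setminus\Phi$.

We now distinguish three cases. We bound the total probability of each in units of $b^{-|\Phi|}\lambda^{-h}$.

**a) $|I'|=1$.** Then $P'$ is a single node $v$. Since $a_i(H^+[U])\le|U|$, inequality (5) gives $|\chi(v)\setminus\Phi|\ge h-1$. By Lemma 3a, the set $\chi(v)$ and the values of $x$ on it are determined by the step of $v$ and by which of its operands are children. There are at most $3|I|$ such choices. By the spread property, each has probability at most
$$b^{-|\Phi|}\,b^{-|\chi(v)\setminus\Phi|}\le b^{-|\Phi|}\lambda^{1-h}.$$
This case contributes at most $3\lambda|I|\le F(I)/2$.

In the other two cases, a wide edge joins the halves of $I'$. Let $e$ be its earlier step. Then $e$ is stored at the middle of $I'$, and $j=|B_e\setminus\Phi|\ge i+1$. Put $C=B_e\setminus\Phi$ if $P'$ is the root piece, and $C=(B_e\cup B_g)\setminus\Phi$ otherwise. The sets $\sigma$ and $C\cap U$ are disjoint subsets of $C$. So (5) and Lemma 2a give
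$$a_i(H^+[U\setminus C])\ge h-|C|-1.$$
With this graph and $P'$ as witnesses,
$$x\in E(I',\ \Phi\cup C,\ h-|C|-1).\tag{6}$$

**b) $|I'|>1$ and $|C|\le j+s$.** Then $x$ extends both $\varphi$ and $\varphi_e$. By (6), it belongs to $E(I',\Phi\cup B_e,h-j-s-1)$. For fixed $I'$ and $e$, this event is empty if $\varphi$ and $\varphi_e$ conflict. Otherwise the inductive hypothesis applies, since $j\ge1$, and bounds its contribution by
$$F(I')\,(\lambda/b)^j\lambda^{s+1}\le\theta F(I')/S.$$
For each $I'$ there are at most $S$ choices of $e$. This case contributes at most $\theta\sum_{I'\subseteq I}F(I')$.

**c) $|I'|>1$ and $|C|>j+s$.** Then $P'$ is not the root piece, and $x$ extends $\varphi$, $\varphi_e$ and $\varphi_g$. For fixed $I'$, $e$ and $g$, these assignments either conflict or determine $x$ on $\Phi\cup C$. By (6) and the inductive hypothesis, the contribution is at most
$$F(I')\,(\lambda/b)^{|C|}\lambda\le F(I')\,(\lambda/b)^{i+1+s}\lambda=\theta F(I')/S^2.$$
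For each $I'$ there are at most $S^2$ choices of $(e,g)$. This case also contributes at most $\theta\sum_{I'\subseteq I}F(I')$.

By (2) and (3), cases b) and c) together contribute at most $F(I)/2$. With case a), this proves (4).

Finally, take $I$ to be the whole program, $\Phi=\emptyset$ and $h=a_i(G)$. By Lemma 3b, every solution belongs to $E(I,\emptyset,h)$, with witness $H=G$. So (4) gives
$$\lambda^{a_i(G)-1}\le6(2T)^{1+\eta}\le24\,T^{1+\eta}.$$
Raise both sides to the power $1/\rho=1+2/\varepsilon$. □

### 4.3 The Simulation

THEOREM **1 (AOC(i) simulates every monotone program)** *Consider a graphical model with $n$ variables of domain size $k\ge2$ and no determinism, and an admissible program for it with space $S$ and time $T$. Let $\varepsilon>0$, $0<\eta\le1$ and $i=\lfloor(1+\varepsilon)\log_k(8kS/\eta)\rfloor$. There is a pseudo tree, depending only on $G$ and $i$, on which **AOC(i)** uses cache tables of at most*
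$$(8kS/\eta)^{1+\varepsilon}$$
*entries each, and generates at most*
$$nk\,\big(24\,T^{1+\eta}\big)^{1+2/\varepsilon}$$
*AND nodes. In particular, if $\varepsilon\delta>2$, then tables of size $O((kS)^{1+\varepsilon})$ and $O(nkT^{1+\delta})$ AND nodes suffice, with constants depending only on $\varepsilon$ and $\delta$.*

**Proof:** Apply Lemma 4 to the uniform distribution, with $b=k$, and then apply Lemma 1. For the last statement, choose $\eta\in(0,1]$ with $(1+\eta)(1+2/\varepsilon)\le1+\delta$. □

Either exponent can thus be brought arbitrarily close to 1 while the other remains constant. For $T\ge2$, the choice $\eta=1/\log_2T$ gives the time exponent exactly $1+2/\varepsilon$, with tables of size at most $(8kS\log_2T)^{1+\varepsilon}$.

## 5 Limits of the Simulation

We return to Example 1 and show that the polynomial overhead is unavoidable. This requires the exact running time of **AOC(i)**. A related analysis, for a modified algorithm, appears in [Deeds *et al.*, 2025]. In this section all domains are $\{0,\dots,k-1\}$, searched in that order, and there is no determinism.

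DEFINITION **8 (survivor)** *A variable $A$ that is a proper ancestor of $Y$* survives at *$Y$ if every variable $W\ne A$ on the path from $A$ to $Y$ satisfies one of two conditions: $A\in context(W)$, or more than $i$ variables of $context(W)$ lie below $A$. The set of survivors is $R(Y)$.*

Note that $context(Y)\subseteq R(Y)$.

LEMMA **5** ***AOC(i)** generates exactly $k^{|R(Y)|+1}$ AND nodes for the variable $Y$.*

**Proof:** We show by induction on depth that $Y$ is expanded exactly once for each assignment to its ancestors that is zero outside $R(Y)$, and for no other assignment. This is clear for the children of $\bot$.

Let $Y$ have parent $P\neq\bot$. By induction, $Y$ is reached, in lexicographic order, under the assignments that are zero outside $R(P)\cup\{P\}$. No purge occurs between two visits exactly when they agree on the flag and all its ancestors, or there is no flag. They then use the same cache entry exactly when they also agree on the $i$-context.

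By Definition 8, $R(Y)$ consists of the members of $R(P)\cup\{P\}$ that are in the $i$-context, or are at or above the flag. So two visits share a cached value exactly when they agree on $R(Y)$. Only the first visit of each class causes an expansion, and that visit is zero outside $R(Y)$. □

LEMMA **6** *Let $i<w$ and $m\ge dw$. On every pseudo tree of $G(m,d,w)$, **AOC(i)** generates at least $k^{dw}$ AND nodes.*

**Proof:** By Lemma 5, we may assume that every context has fewer than $m$ variables. For a node $v$ of the $m$-ary tree, let $\Lambda_v$ be the union of the blocks in its subtree. The graph induced by $\Lambda_v$ stays connected after the removal of any $i$ or fewer variables, since each block keeps a variable and adjacent blocks together form a clique. Let $Y_v$ be the lowest variable of the clique $K_v$ in the pseudo tree.

We first show that each internal node $v$ has a child $u$ such that $\Lambda_u$ lies entirely below $Y_v$. For any child $u$, the set $\Lambda_u\cup\{Y_v\}$ is connected. If it leaves the subtree of $Y_v$, then $\Lambda_u$ meets $context(Y_v)$. The $m$ sets $\Lambda_u$ are disjoint, so this cannot happen for all of them.

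Following such children from the root gives a path $v_1,\dots,v_d$. Put $Y=Y_{v_d}$. The other $dw-1$ variables of $K_{v_1}\cup\dots\cup K_{v_d}$ are ancestors of $Y$. We show that each such variable $A$ survives at $Y$.

a) If $A\in K_{v_d}$, then $A$ is adjacent to $Y$. So $A\in context(Y)\subseteq R(Y)$.

b) Let $A\in K_{v_j}$ with $j<d$, and put $u=v_{j+1}$. Take $W\neq A$ on the path from $A$ to $Y$, and suppose that at most $i$ variables of $context(W)$ lie below $A$. All of $\Lambda_u$ lies below $A$, so at most $i$ of its variables are in $context(W)$. Therefore $\Lambda_u\setminus context(W)$ is connected and meets $K_u$. It contains $Y$ and avoids $context(W)$, so it lies in the subtree of $W$. Every variable of $K_u$ is adjacent to $A$, and hence $A\in context(W)$.

Thus $|R(Y)|\ge dw-1$, and Lemma 5 gives the result. □

THEOREM **2 (the overhead is necessary)** *Let $k\ge2$ and $c\ge1$, and let $\varepsilon,\delta>0$ satisfy $\varepsilon\delta<1$. There are a graphical model with $n$ variables of domain size $k$ and no determinism, and a monotone program that computes $Z$ within space $S$ and time $T$, with the following property. For every $i$ with $k^i\le c\,(kS)^{1+\varepsilon}$ and every pseudo tree, **AOC(i)** generates more than $c\,nkT^{1+\delta}$ AND nodes.*

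**Proof:** Since $(1+\varepsilon)-(1+\delta)\varepsilon=1-\varepsilon\delta>0$, we can fix $d\ge2$ with
$$(1+\varepsilon)d>(1+\delta)(\varepsilon d+2).$$
For a large integer $p$, let $S=3dk^p$, let $w$ be the least integer with $k^w>c\,(kS)^{1+\varepsilon}$, and let $m=dw$. Use the model and program of Example 1.

As $p\to\infty$, we have $w=(1+\varepsilon)p+O(1)$, and $n\le wm^d$ is polynomial in $p$. By (1),
$$\log_k\big(c\,nkT^{1+\delta}\big)=(1+\delta)(\varepsilon d+2)\,p+O(\log p).$$
For large $p$ this is less than $dw=(1+\varepsilon)dp+O(1)$. Every permitted $i$ is less than $w$, so Lemma 6 gives at least $k^{dw}$ AND nodes. □

Letting $\varepsilon$ tend to zero shows that cache tables of size $O(S)$ do not suffice for any polynomial bound on the time, even with Boolean variables.

## 6 Models with Determinism

Lemma 4 does not require every assignment to be a solution. It requires only a spread distribution, which gives the following extension.

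THEOREM **3** *Consider a graphical model with domain sizes at most $k$, possibly with determinism, whose solutions carry a $b$-spread distribution for some $b>1$. Put $\gamma=\log_bk$. Let an admissible program have space $S$ and time $T$, and let $\varepsilon>0$ and $0<\eta\le1$. Then, for some $i$ and some pseudo tree, **AOC(i)** uses cache tables of at most $(8bS/\eta)^{\gamma(1+\varepsilon)}$ entries each, and generates at most*
$$nk\,\big(24\,T^{1+\eta}\big)^{\gamma(1+2/\varepsilon)}$$
*AND nodes.*

**Proof:** Take $i=\lfloor(1+\varepsilon)\log_b(8bS/\eta)\rfloor$. Apply Lemmas 4 and 1, and use $k=b^\gamma$. □

The competing program may know the zeros in advance, while the bound for **AOC(i)** holds even without pruning.

As an example, take the proper $k$-colorings of a graph of maximum degree $\Delta\le k-2$, with an independent positive weight for each allowed pair of colors on each edge. Color the vertices in turn, each uniformly among its available colors. This distribution is $(k-\Delta)$-spread, so $\gamma\le2$ whenever $k-\Delta\ge\sqrt k$. The theorem also covers models without determinism whose domain sizes lie between $b$ and $k$.

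## 7 Conclusion

We have compared adaptive caching with the whole class of monotone inference algorithms. For equal domain sizes and no determinism, space $S$ and time $T$ can be replaced by cache tables of size $O((kS)^{1+\varepsilon})$ and $O(nkT^{1+\delta})$ AND nodes when $\varepsilon\delta>2$. In general they cannot when $\varepsilon\delta<1$. Other monotone schemes can therefore beat **AOC(i)** with its best pseudo tree, but a polynomial increase in time and memory always suffices to match them, on every graph.

The range $1\le\varepsilon\delta\le2$ remains open. Our upper bound pays for two boundaries in each round, a wide separator and the separator to the parent piece, while our lower bound forces only one. We also leave open how efficiently a pseudo tree of nearly minimum cost can be found.
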